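# RANDOMIZED COVERAGE PROTECTION FOR CONFORMAL RETRIEVAL ON ARBITRARY QUERY SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual updates let a conformal retriever return the full candidate pool without disturbing its learner. The existing rule does so only when one more miss would break the cumulative miss budget. We ask when the full pool should be returned, and how many such returns are needed on an arbitrary query sequence. Let $\alpha$ be the permitted miss fraction and $\Delta$ the largest amount by which the learner's own misses exceed the budget. The existing rule, like every deterministic rule, can protect a $1-\alpha$ fraction of all queries even when $\Delta=0$. We give a randomized rule that meets the budget after every query with $(\Delta+O(\sqrt{\Delta+1}))/\alpha$ expected returns, for every learner and sequence length. Both the leading constant and the order of the second term are optimal. When a bound $\Delta\le D$ is known, the minimax number of returns is $(D+\frac{1-\alpha}{2}\log D+O(1))/\alpha$. If the rule cannot see which of its returns prevented a miss, the minimax number against adaptive inputs rises to $(D+\Theta(D^{1/4}))/\alpha$. In particular, any learner with long-run coverage can be given coverage at every prefix, with unchanged proposals and vanishing additional document cost.

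## 1 INTRODUCTION

A sequential retrieval system may have to keep its fraction of missed documents below $\alpha$ after every query. Anonymous (2026) meets this requirement with two components. A miss-budget rule returns the full pool whenever another miss is unaffordable. A counterfactual update then uses the revealed document to give the learner the feedback its own proposal would have produced. That work shows that full-pool returns become rare when the proposal's conditional miss probability converges to $\alpha$.

The coverage guarantee holds on all sequences, but the cost guarantee does not. Suppose that $\alpha=0.1$ and the learner misses exactly every tenth query. It then satisfies every prefix constraint unaided. The miss-budget rule still returns the full pool on the other nine queries, forever. None of those returns prevents a miss, so none creates a reserve.

We therefore ask a question about the protection rule itself: *how many full-pool returns are needed to repair a given run of a learner?* Counterfactual updates make this question well posed, because on a fixed sequence the run does not depend on the rule. A rule that knew the labels in advance would need exactly $\Delta$ returns, where $\Delta$ is the run's largest budget deficit. An online rule must find the misses it prevents.

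Our rule protects early and at random, with probability roughly inverse to the remaining budget. It stops when counterfactual feedback shows that enough misses have been prevented. We obtain three groups of results.

- Deterministic protection has linear worst-case cost at zero deficit. The optimal randomized guarantee is $(\Delta+\Theta(\sqrt\Delta))/\alpha$, with no dependence on sequence length (Proposition 1 and Theorem 1).
- Under our rule, protection becomes rare if and only if the learner has long-run coverage. No distributional assumption is needed (Corollary 1).
- For a known deficit bound, we determine the minimax cost up to an additive constant. Removing counterfactual feedback raises its second-order term from logarithmic to polynomial (Theorems 2 and 3).

## 2 Related Work

**Cumulative coverage constraints.** Online conformal methods give long-run coverage on arbitrary sequences (Gibbs & Candès, 2021; Angelopoulos et al., 2024). We take the retrieval model and counterfactual updates from Anonymous (2026). Liu (2026) determines the optimal orders of excess set size under the same prefix constraint. Gui et al. (2026) override a baseline only when a coverage bound forces it, and prove that this attains the minimax rate of disagreement with an oracle. The principal cost results of these three papers concern i.i.d. data. We bound cost on every sequence, relative to the learner's realized deficit.

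**Conservative learning.** The safe-playing strategy of Wu et al. (2016) handles adversarial rewards by running a base algorithm only on safe rounds. In our setting, that approach bounds the number of protected queries by $(\Delta'+1)/\alpha$, where $\Delta'$ is the deficit on the subsequence left unprotected. This is useful for learners with worst-case guarantees. However, it changes the learner's run, and $\Delta'$ can grow linearly while $\Delta=0$.

**Buffers and random inspection.** Acting before a buffer empties is familiar from queueing control (Berry & Gallager, 2002) and the barrier controller of Liu (2026). Those methods control a stochastic source, whereas our input can choose its misses in response to the buffer. Randomizing costly actions against an adversary is also standard in label-efficient prediction (Cesa-Bianchi et al., 2005).

## 3 Setup

### 3.1 Proposals, protection and feedback

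Query $t$ has a pool $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$, containing a hidden correct document $Y_t$. An arbitrary learner proposes $P_t\subseteq\mathcal Y$. Write $X_t=\mathbf 1\{Y_t\notin P_t\}$. A protection rule chooses $H_t\in\{0,1\}$ and returns $\mathcal Y$ if $H_t=1$ and $P_t$ otherwise. It observes the returned hit $A_t=1-(1-H_t)X_t$, and a hit reveals $Y_t$.

In either case $X_t$ is recoverable. The learner receives $X_t$, together with $Y_t$ when $X_t=0$, exactly as it would without protection. Define

$$S_t=\sum_{i\le t}X_i,\qquad N_t=\sum_{i\le t}H_i,\qquad W_t=\sum_{i\le t}H_iX_i,\qquad M_t=S_t-W_t .$$

These count proposal misses, protected queries, prevented misses and actual misses. Protection adds at most $KN_T$ documents over $T$ queries.

Inputs may be *adaptive*: a query and its label may depend on all earlier returns, but not on the rule's current coin. A *fixed sequence* is chosen in advance. We call a rule *blind* if its protection probability depends only on $(H_i,A_i)_{i<t}$, so that it cannot see whether a protected proposal would have missed.

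### 3.2 Validity and the coverage deficit

Fix $\alpha\in(0,1)$, and put $\phi=1-\alpha$ and $s=\phi/2$. A rule is *valid* if $M_t\le\alpha t$ for all $t$, almost surely, for every learner and input. The learner's *deficit* is

$$\Delta_T=\max_{0\le t\le T}\bigl(S_t-\lfloor\alpha t\rfloor\bigr).$$

Validity forces $N_T\ge W_T\ge\Delta_T$. With advance knowledge of the labels, protecting exactly when $\Delta_t$ increases attains this bound. Unless stated otherwise, constants depend only on $\alpha$.

## 4 Method

### 4.1 Choosing the protection probability

Let $z_t=1+\alpha t-M_{t-1}$. A miss on query $t$ is unaffordable exactly when $z_t<2$, so the miss-budget rule is $H_t=\mathbf 1\{z_t<2\}$. We instead maintain an integer quota $r_t\ge0$ and protect with probability $p_t=p(z_t,r_t)$, where

$$p(z,r)=\min\{1,\ \psi(z)-\psi(z+2r)\},\qquad \psi(v)=\frac sv+\frac5{v^{3/2}}. \tag{1}$$

A zero quota switches protection off. Since $\psi$ is decreasing and convex, and $\psi(2)-\psi(4)>1$,

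$$p(z,r)=1\qquad\text{whenever }z<2\text{ and }r\ge1. \tag{2}$$

### 4.2 Setting the quota from counterfactual feedback

Choose a nondecreasing integer target $U(d)\ge d+1$ for the number of prevented misses. Without prior information we use $U_\star$, and with a deficit bound $D$ we use $U_D$:

$$U_\star(d)=d+\bigl\lceil\sqrt{2\phi(d+1)}\,\bigr\rceil,\qquad U_D(d)=\max\{d,D\}+1 .$$

**Per-query procedure.**

1. Receive $P_t$ and set $r_t=U(\Delta_{t-1})-W_{t-1}$.
2. Using a fresh coin, return $\mathcal Y$ with probability $p(z_t,r_t)$ and $P_t$ otherwise.
3. Recover $X_t$, pass the proposal's feedback to the learner, and update the counts.

**Computation.** The rule stores four integers and uses $O(1)$ arithmetic operations per query.

### 4.3 A blind variant

Given $D\ge1$, put $J=\lceil D^{1/4}\rceil$ and define the nonincreasing sequences

$$v_k=\Bigl(D/\alpha-\sum_{i<k}L_i\Bigr)_+,\qquad L_k=J+\bigl\lfloor\min\{v_k^2/J^3,\ v_k/2\}\bigr\rfloor .$$

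The variant applies Equation (1) in epochs. Epoch $k$ uses $r_t=0$ until a query has $z_t<L_k+2$. Starting with that query, the epoch is *active* and uses $r_t=L_k$. It ends after $L_k$ protected queries.

## 5 THEORY

We first separate deterministic from randomized protection. We then determine the cost of randomized protection and the value of counterfactual feedback.

### 5.1 Coverage and protection frequency

**Proposition 1 (Deterministic protection).** *(a) For every valid deterministic rule, some learner and fixed sequence give $\Delta_T=0$ and $N_T\ge\phi T$ for all $T$. (b) For the miss-budget rule, this occurs with the threshold learner of Anonymous (2026),*

$$\tau_{t+1}=\tau_t+\eta_t(X_t-\alpha),\qquad \eta_t=\eta_1t^{-\beta},\qquad \tfrac12<\beta\le1, \tag{3}$$

*whenever $0<\eta_1<\tau_1<1$.*

That learner proposes the candidates with score at most $\tau_t$, taking the empty set when $\tau_t\le0$ and the full pool when $\tau_t\ge1$. Appendix A.1 constructs the sequences.

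**Proposition 2 (Cumulative coverage).** *All rules in Section 4 are valid, even if the deficit exceeds $D$. The rules of Section 4.2 also satisfy $W_t\le U(\Delta_t)$.*

Appendix A.2 verifies this. The next result bounds the cost without prior information.

**Theorem 1 (Optimal protection cost).** *With target $U_\star$, for every learner, adaptive input and $T$,*

$$\alpha\,\mathbb E N_T\le\mathbb E\Bigl[\Delta_T+\sqrt{8\phi\Delta_T}+C(1+\Delta_T)^{1/4}\Bigr].$$

*Conversely, for every valid rule and integer $D\ge1$, some learner and fixed finite sequence give $\Delta_T\le D$ and*

$$\alpha\,\mathbb E N_T\ge\Delta_T+\tfrac12\sqrt{\phi D}-C .$$

**Corollary 1 (Vanishing protection frequency).** *With target $U_\star$, almost surely, $N_T/T\to0$ if and only if $\limsup_T S_T/T\le\alpha$. For the learner in Equation (3) with $\tau_1\in[0,1]$, every input gives $\mathbb EN_T=O((1+1/\eta_1)T^\beta)$.*

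Thus any limit on the average proposal size of a learner with long-run coverage also holds for its returned sets.

### 5.2 Known deficit bounds and feedback choice

For an integer $D\ge1$, define

$$\mathcal V(D)=\inf_{\text{valid rules}}\ \sup\ \alpha\,\mathbb EN_T .$$

The supremum ranges over $T$, learners and adaptive inputs with $\Delta_T\le D$ almost surely. Define $\mathcal V^{\rm blind}(D)$ by restricting the infimum to blind rules.

**Theorem 2 (Minimax cost with counterfactual feedback).** *We have*

$$\mathcal V(D)=D+\frac{1-\alpha}2\log D+O(1).$$

*The target $U_D$ guarantees $\alpha\mathbb EN_T\le D+s\log(2D+3)+11$. The lower bound holds already for fixed sequences.*

Appendices A.3 and A.4 establish the upper bounds and the corollary. Appendix A.5 proves both lower bounds and extends them to rules that may add any subset of the pool.

**Theorem 3 (Minimax cost without counterfactual feedback).** *As $D\to\infty$,*

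$$\mathcal V^{\rm blind}(D)=D+\Theta(D^{1/4}).$$

A blind rule knows its number of prevented misses only to within about $\sqrt D$. It therefore faces an unknown residual deficit of that size and pays the square-root penalty of Theorem 1 on it. Appendix A.6 makes this precise.

## 6 Examples

Both examples are calculations. We report no experiments.

**Periodic hard queries.** Take the defaults of Anonymous (2026), namely $\alpha=0.1$, $K=51$, $\tau_1=0.5$ and $\eta_1=0.2$, on the sequence of Proposition 1(b). The unprotected learner returns one document per query and never violates coverage. The miss-budget rule returns 46 documents per query in the long run. By Equation (8) below, our rule with $U_\star$ makes fewer than 128 expected full-pool returns over the entire infinite sequence.

**Independent misses.** Suppose that $X_t$ has probability $\pi>0$ given the past and the current query. Every valid rule then has $\pi\mathbb EN_T=\mathbb EW_T\ge\mathbb E\Delta_T$. Ours has $\pi\mathbb EN_T\le\mathbb EU_\star(\Delta_T)$ by Proposition 2. It is therefore within a factor $1+o(1)$ of the best rule whenever $\mathbb E\Delta_T\to\infty$.

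## 7 Conclusion

Waiting for the miss budget to run out can make protection permanent. Random early protection reduces its worst-case cost to $1/\alpha$ returns per unit of deficit, and counterfactual feedback determines the next term when the deficit bound is known. We have not identified the constant multiplying $\sqrt\Delta$, or decided whether Theorem 3 holds for fixed sequences. Our lower bounds choose both the learner and the sequence length, so particular learners or short horizons may permit smaller costs.

## AI USE STATEMENT

An AI system produced this manuscript, including its proofs.

## REFERENCES

A. N. Angelopoulos, R. F. Barber, and S. Bates. Online conformal prediction with decaying step sizes. *ICML*, 2024.

Anonymous. Counterfactual updates for conformal retrieval with semi-bandit feedback. Submission to ICLR 2027, 2026.

R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 2002.

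N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.

I. Gibbs and E. J. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

Y. Gui, R. F. Barber, and C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

M. Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. *ICML*, 2016.

## A PROOFS OF COVERAGE AND PROTECTION-COST GUARANTEES

The upper bounds share one potential inequality. The lower bounds use identical queries and the constant proposal $P_t=\{1\}$, for which the labels can realize any binary miss sequence.

### A.1 Proof of Proposition 1

For (a), set $X_t=1-H_t$. The rule is deterministic, so this sequence can be computed in advance. Then $S_t=M_t\le\lfloor\alpha t\rfloor$ and $N_T=T-M_T\ge\phi T$.

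For (b), give candidate 1 score zero and all others score one. Choose $Y_t\ne1$ exactly when $\lfloor\alpha t\rfloor>\lfloor\alpha(t-1)\rfloor$. While the threshold remains in $(0,1)$, we have $P_t=\{1\}$ and $E_t:=S_t-\alpha t\in(-1,0]$. Summation by parts gives

$$\tau_{t+1}-\tau_1=\eta_tE_t+\sum_{i<t}(\eta_i-\eta_{i+1})E_i\in[-\eta_1,0].$$

The threshold therefore never leaves $(0,1)$. Induction now gives $M_t=S_t=\lfloor\alpha t\rfloor$ and $H_t=1-X_t$. □

### A.2 Proof of Proposition 2

In Section 4.2, the integer $r_t$ falls by at most one per query and cannot fall when it is zero. Hence $r_t\ge0$, which gives the bound on $W_t$. If $r_t=0$, then

$$M_{t-1}=S_{t-1}-U(\Delta_{t-1})\le\lfloor\alpha(t-1)\rfloor-1,$$

so $z_t\ge2$. In Section 4.3, $r_t=0$ implies $z_t\ge2$ by construction. Equation (2) therefore protects every query on which a miss is unaffordable. □

### A.3 A one-query potential inequality

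Put $\kappa(v)=-\psi'(v)=sv^{-2}+\frac{15}2v^{-5/2}$ and define

$$\omega(v)=\alpha\sum_{j\ge0}\kappa(v+j\alpha),\qquad \Phi(z,r)=\int_z^{z+2r}\omega(v)\,dv .$$

The function $\omega$ is positive and decreasing. For $v>\alpha/2$,

$$\int_v^{v+\alpha}\omega=\alpha\psi(v),\qquad \omega(v)\le\psi(v-\alpha/2),\qquad |\omega'(v)|\le\kappa(v-\alpha/2). \tag{4}$$

The identity follows by termwise integration. The inequalities hold because $\kappa$ and $|\kappa'|$ are convex, so their midpoint values are at most their interval averages. Since $z_1=1+\alpha$,

$$\Phi(z_1,r)\le\int_1^{1+2r}\psi\le s\log(1+2r)+10. \tag{5}$$

**Lemma 1.** *Fix $z\ge1$, an integer $r\ge0$ and $X\in\{0,1\}$. Let $H$ be Bernoulli with mean $p=p(z,r)$, and let $z'=z+\alpha-(1-H)X$. There is $\gamma=\gamma(z,r,X)$ with $|\gamma|\le6$ such that, almost surely,*

$$\alpha H+\Phi(z',r)-\Phi(z,r)\le HX\bigl(1+2\psi(z+2r)\bigr)+\gamma(H-p). \tag{6}$$

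*Proof.* Let $I(v)=\int_{v-\phi}^{v+\alpha}\omega$. We first show that

$$0\le-I'(v)\le\kappa(v)(1+2\psi(v))\qquad(v\ge2). \tag{7}$$

By Equation (4), $-I'(v)\le\int_{s-1/2}^{s+1/2}\kappa(v-h)\,dh$. For $|u|\le1/2$ and $a\in\{2,5/2\}$, the positive coefficients of the binomial series give

$$(1-u)^{-a}\le1+au+4(2^a-1-a/2)u^2\le1+au+15u^2 .$$

Apply this with $u=h/v$. On the integration interval, $h$ has mean $s$ and second moment $s^2+1/12\le1/3$. Thus $-I'\le\kappa+s|\kappa'|+5\kappa/v^2$. Equation (7) follows because

$$2\kappa\psi-s|\kappa'|=\tfrac{25}4sv^{-7/2}+75v^{-4},\qquad 5\kappa/v^2\le40v^{-4}.$$

Now put $y=z+2r$. Equation (4) gives $\Phi(z,r)-\Phi(z+\alpha,r)=\alpha(\psi(z)-\psi(y))$. If $r=0$ or $p=1$, the lemma holds with $\gamma=0$.

Otherwise $p=\psi(z)-\psi(y)$, and $z\ge2$ by Equation (2). Set $b=1+2\psi(y)$ and

$$a=\Phi(z-\phi,r)-\Phi(z+\alpha,r)=I(z)-I(y).$$

Integrating Equation (7) gives $0\le a\le p(1+\psi(z)+\psi(y))=p(b+p)$. Since $b\ge1$, this implies $(1-p)a\le pb$. The left side of Equation (6) equals

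$$\alpha(H-p)+(1-H)Xa=HXb+\bigl(\alpha-X(a+b)\bigr)(H-p)+X\bigl((1-p)a-pb\bigr).$$

Take $\gamma=\alpha-X(a+b)$. As $y\ge4$, we have $b\le5/2$ and $a\le7/2$, so $|\gamma|\le6$. □

Along a run, put $\mu_T=\sum_{t\le T}\gamma_t(H_t-p_t)$. The current coin is independent of $X_t$ and the past. Hence $\mu_T$ is a martingale with bounded increments, mean zero and $\mathbb E\mu_T^2\le36\,\mathbb EN_T$.

### A.4 Upper bounds in Theorems 1 and 2, and Corollary 1

Consider the nonnegative potential $r+\Phi(z,r)$, updated in three stages on each query.

First, change $z_t$ to $z_{t+1}$ and apply Lemma 1.

Second, if $H_tX_t=1$, lower $r$ by one. With $y=z_t+2r_t$, the potential falls by

$$1+\int_{y+\alpha-2}^{y+\alpha}\omega\ \ge\ 1+2\psi(y),$$

because $\omega$ decreases and has average $\psi(y)$ on $[y,y+\alpha]$. This cancels the first term on the right of Equation (6).

Third, if the deficit rises from $i$ to $i+1$, raise $r$ by $U(i+1)-U(i)$. Before this increase, $r=U(i)-W_t\ge0$, so

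$$z_{t+1}+2r\ge z_{t+1}+r=1+\alpha(t+1)-S_t+U(i)\ge\alpha+U(i)-i .$$

By Equation (4), each added unit raises the potential by at most $1+2\psi(U(i)-i)$.

Summing over queries and using Equation (5) gives

$$\begin{gathered}\alpha N_T\le\Gamma(\Delta_T)+\mu_T,\\ \Gamma(d)=U(d)+s\log(1+2U(0))+10+2\sum_{i=0}^{d-1}\bigl(U(i+1)-U(i)\bigr)\psi\bigl(U(i)-i\bigr).\end{gathered} \tag{8}$$

**Known bound.** For $U_D$ and $d\le D$, the sum vanishes and $\Gamma(d)=D+s\log(2D+3)+11$.

**No prior information.** For $U_\star$, write $b_i=U_\star(i)-i=\lceil2\sqrt{s(i+1)}\,\rceil$. Then $b_{i+1}-b_i\in\{0,1\}$, so the last term of $\Gamma(d)$ is at most

$$2\sum_{i<d}\psi(b_i)+2\sum_{n=1}^{b_d}\psi(n)\le2\sqrt{sd}+O((1+d)^{1/4}).$$

Thus $\Gamma(d)\le d+4\sqrt{sd}+O((1+d)^{1/4})$, and $4\sqrt s=\sqrt{8\phi}$. Taking expectations proves both upper bounds.

**The corollary.** The martingale strong law gives $\mu_T/T\to0$. Together with $N_T\ge\Delta_T$, Equation (8) shows that $N_T/T\to0$ exactly when $\Delta_T/T\to0$. The latter is equivalent to $\limsup S_T/T\le\alpha$.

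For Equation (3), we use the argument of Angelopoulos et al. (2024). The boundary actions keep $\tau_t\in[-\eta_1\alpha,1+\eta_1\phi]$. With the convention $\eta_0^{-1}=0$,

$$S_t-\alpha t=\sum_{i\le t}(\eta_i^{-1}-\eta_{i-1}^{-1})(\tau_{t+1}-\tau_i)\le(1+\eta_1)/\eta_t .$$

Hence $\Delta_T\le1+(1+1/\eta_1)T^\beta$. □

### A.5 Lower bounds in Theorems 1 and 2

We replace a randomized rule by its protection probabilities. A *plan* consists of $q_0\ge0$ and a map $p$ from finite binary words to $[0,1]$. For a word $x$ of length $t$, write $p_i=p(x_1\cdots x_{i-1})$ and

$$n(x)=\sum_ip_i,\qquad w(x)=q_0+\sum_ip_ix_i,\qquad G(x)=\sum_ip_i(\alpha-x_i).$$

We require $q(x):=w(x)+\alpha t-\sum_ix_i\ge0$ for every word.

A valid rule gives a plan with $q_0=0$: let $p(x)$ be its probability of protecting the next query after the fixed miss sequence $x$. Then $n(x)=\mathbb EN_t$ and $q(x)=\alpha t-\mathbb EM_t$.

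Let $\Delta(x)$ be the deficit of $x$. For every plan, $G+w=q_0+\alpha n$. Also $w(x)>\Delta(x)-1$, because $w$ is nondecreasing and $q\ge0$ on every prefix. Define

$$F(d)=\sup\{G(x)+w(x):\Delta(x)\le d\}-d .$$

The first lemma raises the deficit without reducing $G$. The second increases $G$.

**Lemma 2.** *If $d>\Delta(x)$ is an integer and $F(d)<\infty$, then $x$ has an extension $x'$ with $G(x')\ge G(x)$ whose deficit first reaches $d$ at its last position. In particular, $q(x')<w(x')-d+1$.*

*Proof.* Append independent Bernoulli($\alpha$) letters until the deficit reaches $d$. This happens almost surely, since a nondegenerate centered random walk is unbounded above. The stopped process $G$ is a martingale, and it is bounded because $|G|\le n\le(F(d)+d)/\alpha$. Its terminal mean is therefore $G(x)$, and some outcome attains at least this value. □

**Lemma 3.** *There is $z_0=z_0(\alpha)$ such that, for every plan, word $x$ and real $r>0$, some extension $x'$, possibly $x$ itself, satisfies*

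$$w(x')\le w(x)+r,\qquad G(x')\ge G(x)+s\Bigl[\log\Bigl(1+\frac{2r}{q(x)+z_0}\Bigr)-0.09\Bigr].$$

*Proof.* Take $z_0\ge2500$ and put $g(v)=s(v^{-1}-v^{-3/2})$, which is positive and decreasing for $v\ge3$. For the current extension, set

$$z=q+z_0,\qquad y=z+2\bigl(w(x)+r-w\bigr),\qquad \theta=\frac1\alpha\Bigl(\int_z^{z+\alpha}g-\int_y^{y+\alpha}g\Bigr).$$

While $y\ge1.05z$, append 0 if the plan's next probability $p$ is at least $\theta$, and append 1 otherwise. Before each step $y-z\ge2$, and a step lowers $y-z$ by at most 2. Thus $w\le w(x)+r$ throughout.

We claim that $G+\int_z^yg$ never decreases. Appending 0 changes it by $\alpha(p-\theta)\ge0$. Appending 1 changes it by

$$R(p)=-\phi p+\int_{z-\phi+p}^zg-\int_{y-\phi-p}^yg .$$

This decreases in $p$, so it suffices to prove $R(\theta)\ge0$. Put $a=g(z)-g(y)$ and $a'=g'(z)-g'(y)$. Taylor's theorem gives, uniformly over $y\ge z$, that $\theta=a+\frac\alpha2a'+O(z^{-3})$ and

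$$\begin{aligned}R(\theta)&=-\phi\theta+\phi a-\theta\bigl(g(z)+g(y)\bigr)-\tfrac{\phi^2}2a'+O(z^{-3})\\&=\chi(z)-\chi(y)+O(z^{-3}),\end{aligned}$$

where $\chi(v)=-sg'(v)-g(v)^2=s^2(\frac12v^{-5/2}-v^{-3})$. For $y\ge1.05z$, we obtain

$$R(\theta)\ge\tfrac{s^2}2(1-1.05^{-5/2})z^{-5/2}-O(z^{-3}).$$

A sufficiently large $z_0$ proves the claim.

Initially, $\int_z^yg\ge s[\log(y/z)-2z_0^{-1/2}]\ge s[\log(y/z)-0.04]$. If the procedure stops, the final integral is at most $s\log1.05<0.05s$, and the lemma follows.

If it never stops, $(z,y)$ stays in the compact set $\{z\ge z_0,\ 1.05z\le y\le z+2r\}$. On this set $0<\theta_{\min}\le\theta\le s$. Each appended 1 lowers $z$ by at least $\phi-s>0$, so infinitely many zeros are appended. Each zero adds at least $\theta_{\min}$ to $n$. Since $w$ is bounded, $G=q_0+\alpha n-w\to\infty$, and a long enough prefix proves the lemma. □

**Lemma 4.** *There is $C=C(\alpha)$ such that every plan has the following properties, where $d$ ranges over positive integers.*

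1. *$F(d)\ge-1$.*
2. *If $q_0=0$, then $F(d)\ge s\log d-C$.*
3. *For each $m\ge0$, at most $4(m+C)^2/\phi$ values of $d$ satisfy $F(d)\le m$.*

*Proof.* For the first two parts we may assume $F(d)<\infty$. Part 1 follows from Lemma 2 applied to the empty word, together with $w>\Delta-1$.

For part 2, let $d\ge2$ and apply Lemma 3 to the empty word with $r=d-1$. The result has $G\ge s\log d-O(1)$ and $\Delta<w+1\le d$. Extend it to deficit $d$ by Lemma 2.

For part 3, call $d$ *good* if $F(d)\le m$, and put $\ell=2m+2+z_0$. Let $d_1$ be the least good value and $d_{j+1}$ the least good value at least $d_j+\ell$. We construct words $x^j$ that first reach deficit $d_j$ at their last position and satisfy $G(x^j)\ge(j-1)s$.

Lemma 2 supplies $x^1$. Given $x^j$, goodness and $G(x^j)\ge0$ imply $w(x^j)\le d_j+m$, so $q(x^j)<m+1$. Apply Lemma 3 with $r=m+1+z_0$. It increases $G$ by at least $s(\log3-0.09)>s$ and leaves the deficit below $d_j+m+r+1=d_j+\ell$. Lemma 2 then supplies $x^{j+1}$.

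Goodness also gives $G(x^j)\le d_j+m-w(x^j)<m+1$. Hence at most $1+(m+1)/s$ values are selected. Each accounts for at most $\ell+1$ good values, and the product of these bounds is at most $2(m+C)^2/s$. □

Part 2 gives the lower bound in Theorem 2. For Theorem 1, take $m=\frac12\sqrt{\phi D}-C-1$. The claim is trivial if $m<0$. Otherwise part 3 gives $d\le D$ with $F(d)>m$, and hence a word with $\Delta\le d$ and $\alpha n>\Delta+m$. □

**Partial expansions.** Suppose a rule may return any $R_t\supseteq\{1\}$. Define $p_t=\min_{j\ne1}\mathbb P(j\in R_t)$ after each fixed label sequence, and realize a proposal miss by the least minimizing label. This again defines a plan, and the expected number of added documents is at least $(K-1)n$. Both lower bounds therefore hold with $N_T$ replaced by the number of added documents divided by $K-1$.

### A.6 Proof of Theorem 3

**Upper bound.** Run the variant of Section 4.3, and let $k$ be the last epoch activated by time $T$. We track $\Phi(z_t,r_t)$, whose initial value is $O(J)$ by Equation (5).

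If epoch $i\ge2$ activates immediately, the change of quota cannot increase $\Phi$, because $L_i\le L_{i-1}$. If it waits, it activates with $z\ge L_i+1$, so $\Phi$ rises by at most $2L_i\psi(L_i)\le11$. Within any epoch $i$, the terms $2HX\psi(z+2r)$ in Equation (6) also total at most 11.

At the activation time $t$ of epoch $k$,

$$W_{t-1}=S_{t-1}-\alpha t-1+z_t\le D+L_k+1 .$$

Thus $W_T\le D+2L_k+1$. Writing $e=\alpha N_T-D$ and summing Equation (6), we obtain

$$e\le\mu_T+2L_k+22k+O(J).$$

We next count epochs. For $j\ge0$, those with $2^jJ^2<v_i\le2^{j+1}J^2$ have $L_i\ge\min\{4^jJ,2^{j-1}J^2\}$, so there are at most $3+2^{-j}J$ of them. Only $O(\log D)$ values of $j$ occur. At most $J+1$ epochs have $0<v_i\le J^2$. At most $1+e_+/(\alpha J)$ activated epochs have $v_i=0$. Hence $k=O(J+e_+/J)$.

If $\alpha v_k>2|\mu_T|$, then $N_T\le D/\alpha-v_k+L_k\le D/\alpha-v_k/2+J$, so $e\le\mu_T+J$. Otherwise $L_k\le J+4\mu_T^2/(\alpha^2J^3)$. In both cases,

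$$e\le\mu_T+C\bigl(J+\mu_T^2/J^3+e_+/J\bigr).$$

For $J\ge2C$, this implies $e_+\le2|\mu_T|+2C(J+\mu_T^2/J^3)$. Substituting back and using $|\mu_T|/J\le J+\mu_T^2/J^3$ gives

$$e\le\mu_T+C'(J+\mu_T^2/J^3).$$

Finally, $\mathbb E\mu_T=0$, $\mathbb E\mu_T^2\le36(D+\mathbb Ee)/\alpha$ and $D\le J^4$. For large $D$, rearranging gives $\mathbb Ee=O(J)$, uniformly in $T$.

**Lower bound.** Fix a valid blind rule with finite worst-case value $D+\mathcal E$. Let $D$ be large and put $h=\lfloor\sqrt D\rfloor$. Each attainable history $V=(H_i,A_i)_{i\le t}$ defines a plan. Its initial slack is $q_0=\alpha t-M_t$, and its probabilities are those of the rule along fixed continuations of $V$. Denote its function $F$ by $F_V$.

For $1\le k\le h$, draw independent Bernoulli($\alpha$) misses until the time $\sigma_k$ at which the deficit reaches $D-k$. Let $V_k$ be the history at that time. Each $X_t$ is independent of $H_t\mathbf 1\{t\le\sigma_k\}$, so

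$$\alpha\mathbb EN_{\sigma_k}=\mathbb EW_{\sigma_k}\ge D-k-1+\mathbb Eq_0 .$$

The input may now append any word of deficit at most $k$, chosen as a function of $V_k$, and then only hits. The total deficit remains at most $D$. Histories are countable, so we can choose words approaching the supremum defining $F_{V_k}(k)$. Monotone convergence in $T$ gives

$$\mathbb E\bigl[F_{V_k}(k)+1\bigr]\le\mathcal E+2. \tag{9}$$

It remains to compare the laws of the histories $V_k$. Generate the Bernoulli misses from two independent streams, using $\xi_1,\xi_2,\dots$ on protected queries and the other stream otherwise. This preserves the joint law. Since the rule is blind, its entire history is independent of $\xi$.

Put $n_0=\lfloor D/2\rfloor$ and $B=\sum_{j\le n_0}\xi_j$. For $\ell\ge1$, let $V^{(\ell)}$ be the history at the almost surely finite time

$$\rho_\ell=\min\Bigl\{t:\ M_t-\lfloor\alpha t\rfloor+\sum_{n_0<j\le N_t}\xi_j\ge\ell\Bigr\}.$$

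Each $V^{(\ell)}$ is independent of $B$. While $N_t\le n_0$, validity makes the displayed expression nonpositive and keeps the deficit at most $n_0<D-k$. Afterwards, the expression equals $S_t-\lfloor\alpha t\rfloor-B$. Therefore $\sigma_k=\rho_{D-k-B}$, and

$$\mathbb E\bigl[F_{V_k}(k)+1\bigr]=\sum_{\ell\ge1}\mathbb P(B=D-k-\ell)\ \mathbb E\bigl[F_{V^{(\ell)}}(k)+1\bigr].$$

All terms are nonnegative by Lemma 4. Keep only the $h$ values $\ell=D-\lfloor\alpha n_0\rfloor+j$ with $1\le j\le h$. For these values and every $k\le h$, the integer $D-k-\ell$ lies within $2h+1$ of $\mathbb EB$. The de Moivre–Laplace local limit theorem bounds each retained probability below by $c/\sqrt D$.

For every plan, part 3 of Lemma 4 shows that at least half of the values $k\le h$ satisfy $F(k)>\sqrt{\phi h/8}-C$. With part 1, this gives $\sum_{k\le h}(F(k)+1)\ge c'h^{3/2}$. Summing Equation (9) over $k$ now yields

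$$h(\mathcal E+2)\ge h\cdot\frac c{\sqrt D}\cdot c'h^{3/2}.$$

Hence $\mathcal E=\Omega(D^{1/4})$. □
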